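# TWO MULTIPLICATIONS PER PASS: THE PASS–SPACE TRADE-OFF FOR STREAMING COMMUNITY RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many passes over an edge stream does it take to find the communities of a graph in a given amount of memory? We answer this question, up to an additive constant, for the dense two-community Stochastic Block Model (SBM). The arrival schedule may depend arbitrarily on the communities, but not on the noise. Let $\lambda=n^\alpha$ be the spectral signal-to-noise ratio and let $n^\sigma$ be the memory, with $1+6\alpha<\sigma<2$. Sketched power iteration uses about $\frac{2-\sigma}{2\alpha}$ passes. We show that the optimal number is half of this: it lies between $\frac{2-\sigma}{4\alpha}-1$ and $\frac{2-\sigma}{4\alpha}+3$.

The upper bound comes from a multi-matrix product that interleaves the graph matrix with segments of the stream, so that a pass does the work of two multiplications. The lower bound holds for arbitrary algorithms and any number of passes, already on insertion-only streams. It therefore also holds for adversarial orders and turnstile streams. We also show that exact recovery in a single pass needs memory of order $n$ times the stable rank of the centered adjacency matrix.

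## 1 INTRODUCTION

Power iteration is the basic way to cluster a graph that is too large to store. The paper *Approximate Multi-Matrix Multiplication for Streaming Power Iteration Clustering*, cited here as [AMMM], gives two sketched versions of the algorithm of Mukherjee & Zhang (2024). One makes a single pass, with an embedding dimension proportional to the stable rank of the centered adjacency matrix $B$. The other has logarithmic dimension and spends a pass on each multiplication by $B$. The authors describe this trade-off as fundamental, but prove no lower bound. This leaves two questions. Must every algorithm trade passes for space? If so, is one multiplication per pass the true rate of exchange?

Let $\lambda$ be the ratio of the community eigenvalue to the noise level $\sqrt n$. A random subspace of dimension $m$ has squared correlation $m/n$ with the community vector, and each multiplication raises this by a factor of about $\lambda^2$. So $r$ passes of block power iteration use memory about $n^2/\lambda^{2r}$. We show that the true trade-off is $n^2/\lambda^{4r\pm O(1)}$.

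**Our Contribution.** We work with *oblivious* streams, defined in §2. For example, an adversary who knows the communities may order the vertex pairs, after which the edges are sampled and presented in that order.

- **Multi-pass Lower Bound:** There is an oblivious insertion-only stream on which any $r$-pass algorithm needs $n^2/(Cr\lambda\log n)^{4r+4}$ bits, whenever this exceeds $n$, even to correlate with the communities (Theorem 5.1).

- **Interleaved Algorithm:** On every oblivious stream, a polynomial-time algorithm recovers the communities exactly in $r\ge3$ passes with memory $n^\delta(n^2/\lambda^{4r-8}+n\lambda^6)$, for any fixed $\delta>0$ (Theorem 5.3).

- **Theoretical Framework:** We bound what players holding additive shares of a spiked matrix can learn in each round of communication (Theorem 4.5). The shares can be small enough to serve as edge probabilities, which is why the lower bound needs no deletions.

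- **Single-pass Lower Bound:** Exact recovery in one pass needs $\Omega(n\cdot\mathrm{sr}(B))$ bits (Theorem 5.4). No algorithm can remove the stable-rank factor of [AMMM].

The factor of two has a simple source. Some segment of the stream carries a sizable part of the signal. The matrix of that segment may also contain strong spurious structure, but its Frobenius norm is $O(n)$, so it stretches a *generic* vector by only $O(\sqrt n)$. Multiplying by the whole of $B$ removes the spurious structure and leaves a generic error. A segment can therefore serve as an extra multiplication after each multiplication by $B$, and it takes only part of a pass.

## 2 NOTATIONS, MODEL, AND GOAL

Let $x$ be uniform in $\{\pm1\}^n$ and let $\frac14\le q<p\le\frac34$ be known. Put
$$\bar p=\frac{p+q}2,\qquad \gamma=\frac{p-q}2,\qquad \lambda=\gamma\sqrt n,\qquad \nu=\gamma n,\qquad u=\frac{x}{\sqrt n}.$$
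Given $x$, each pair $\{i,j\}$ is an edge independently with probability $\bar p+\gamma x_ix_j$. We write $A$ for the adjacency matrix, $\circ$ for the entrywise product, and $\mathrm{sr}(X)=\|X\|_F^2/\|X\|_{\rm op}^2$. Logarithms are natural, and "w.h.p." means with probability $1-o(1)$.

**Centered model.** Let $B=A-\bar p(\mathbf 1\mathbf 1^\top-\mathrm{Id})$. W.h.p. this is $\nu uu^\top$ plus noise of operator norm $O(\sqrt n)$. For large $\lambda$ we thus have $\mathrm{sr}(B)=\Theta(\gamma^{-2})$. The same holds for the $q$-centered matrix of [AMMM].

**Oblivious streams.** A *schedule* is a random variable $\Xi$ that may depend on $x$ in any way. Given $(x,\Xi)$, each pair independently draws a *history*. This is a list of time stamps, of length bounded by a constant, at which the pair is alternately inserted and deleted. The pair must end up present with conditional probability $\bar p+\gamma x_ix_j$. The stream lists all updates in time order, with ties broken lexicographically. The algorithm sees neither the stamps nor $\Xi$. The stream is *insertion-only* if every history has length at most one.

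**Goal: community recovery.** An algorithm reads the same stream $r$ times, keeps $S$ bits between updates, and computes $\hat x\in\{\pm1\}^n$ from its final state. *Exact recovery* means $\hat x=\pm x$. Our lower bounds allow unlimited computation and a free read-only random string.

## 3 POWER ITERATION, STREAM SEGMENTS, AND THE INTERLEAVED PRODUCT

Fix $\alpha\in(0,\frac12)$, $\delta>0$ and $r=R+3$ with $R\ge0$, and suppose $\lambda=\Theta(n^\alpha)$. Set
$$\omega=n^{\min(\alpha,\delta)/5},\qquad m=\big\lceil \omega^4 n/\lambda^{4R+4}+\lambda^6\big\rceil,\qquad b=\lceil n^\varepsilon\rceil, \tag{1}$$
where $\varepsilon>0$ is sufficiently small in terms of $\alpha,\delta,r$. In the analysis of the algorithm we condition on $(x,\Xi)$, and constants may depend on the fixed parameters. The symbol $\lesssim$ hides a factor $O(n^{C\varepsilon})$, where $C$ depends only on $r$.

**Colors.** To give each multiplication fresh noise, we split the pairs into classes. Fix a prime $\chi\ge R+2$. Identify the vertices with distinct elements of a vector space over $\mathbb F_\chi$ of size at most $\chi n$, and color each pair by its inner product. Let $H_c$ be the indicator matrix of color $c$, and put $B_c=\chi H_c\circ B$.

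**Segments.** Let $L=O(1)$ be least with $b^L\ge\lambda^4$. Pad the substream of color $0$ with empty updates to a fixed length $N=O(n^2)$ divisible by $b^L$. Its positions form the *root* segment. Split every segment into $b$ equal consecutive children, down to depth $L$. For a segment $I$, put $f_I=|I|/N$ and $m_I=\lceil f_Im\rceil$. Let $D_I$ be $\chi$ times the net change in the adjacency matrix made by the updates in $I$.

**Lemma 3.1** (Signal and noise in each color). *We have $B_c=\nu uu^\top+E_c+W_c$, where $E_c$ is deterministic and $\|E_c\|_{\rm op}=O(\lambda)$. The symmetric matrix $W_c$ depends only on pairs of color $c$, and has independent, centered, bounded entries above the diagonal. W.h.p., $\|W_c\|_{\rm op}=O(\sqrt n)$ and*
$$\|D_{\rm root}-\nu uu^\top-\bar p\,\mathbf 1\mathbf 1^\top\|_{\rm op}=O(\sqrt n).$$

*Proof.* Deferred to Appendix C. $\square$

For every segment, draw independent standard Gaussian matrices $G_I,G'_I\in\mathbb R^{n\times m_I}$. Let $\mathcal K$ be the span of $\mathbf 1$ and the columns of all the $D_IG_I$. Let $Q$ be the orthogonal projection onto $\mathcal K^\perp$, and define
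$$\widetilde D_I=QD_IQ,\qquad h(I)=u^\top\widetilde D_Iu/\nu .$$
Thus $h(I)$ measures the signal that arrives during $I$. It is additive over children.

**Lemma 3.2** (Deflated segments). *W.h.p., every segment satisfies $\|D_I\|_F=O(n\sqrt{f_I})$ and $\|\widetilde D_I\|_{\rm op}=O(n/\sqrt m)$.*

*Proof.* Deferred to Appendix C. $\square$

The algorithm does not know when the signal arrives, so it tries several products. Products below are read from right to left, and empty products are the identity. To an internal segment $J$ we attach
$$B_R\cdots B_{j+1}\,(\widetilde D_{I_j}B_j)\cdots(\widetilde D_{I_1}B_1), \tag{2}$$
for all $0\le j\le R$ and all children $I_1<\dots<I_j$ of $J$. To a leaf $J$ we attach
$$B_{R+1-j}\cdots B_{j+1}\,(\widetilde D_JB_j)\cdots(\widetilde D_JB_1),\qquad 0\le 2j\le R. \tag{3}$$
The *start block* $Y_J$ consists of the columns of $QD_IG_I'$. Here $I$ ranges over the children of $J$ if $J$ is internal, and $I=J$ if $J$ is a leaf.

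---

**Algorithm 1** COMMUNITY RECOVERY BY INTERLEAVED PRODUCTS

1. Split the vertices into nearly equal parts $P_0,\dots,P_3$, indexed modulo $4$. Run steps 2–4 for all $a$ in parallel.
2. In passes $1,\dots,r-1$, run Subroutine A on the graph induced on $P_a$, obtaining $Y$.
3. In pass $r$, compute $V=B_{[n]\setminus P_a,\,P_a}\,Y$.
4. Let $\hat w$ be the top right singular vector of the rows of $V$ in $P_{a+1}$. Label each $i\in P_{a+2}\cup P_{a+3}$ by the sign of $(V\hat w)_i$.
5. Align the signs of the four labelings on their overlaps, and output the result.

**Subroutine A** INTERLEAVED POWER ITERATION

1. In pass $1$, compute $D_IG_I$ and $D_IG_I'$ for all $I$. Form $\mathcal K$ and the start blocks.
2. In passes $2,\dots,R+2$, apply every product attached to $J$ to $Y_J$, for all $J$.
3. Output an orthonormal basis $Y$ for the span of $\mathcal K$ and all the resulting columns.

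---

Appendix B explains why the products fit into these passes. We measure the quality of a vector by its inverse correlation $\beta(y)=\|y\|_2/|\langle u,y\rangle|$.

**Lemma 3.3** (Single and double steps). *Let $c\ge1$. Let a vector $y$, a segment $I$ and a number $\kappa\ge1$ be determined by the substream of color $0$, the Gaussian matrices, and $B_1,\dots,B_{c-1}$. Write $\beta=\beta(y)$. The following hold w.h.p.*

1. *If $\beta\lesssim\sqrt n/\lambda$, then $\beta(B_cy)\lesssim 1+\beta/\lambda$.*
2. *If $h(I)\gtrsim1$, $\|\widetilde D_Iu\|_2\le\kappa\nu$ and $\kappa\beta\lesssim\sqrt n/\lambda$, then*
$$\beta(\widetilde D_IB_cy)\lesssim\kappa+\beta\big(\sqrt{f_I}\,\lambda^{-2}+\lambda^{-4}\big).$$

*Proof.* Deferred to Appendix C. $\square$

A double step therefore gains $\lambda^2$, and it gains $\lambda^4$ on a leaf. The next lemma shows that one of the families (2), (3) contains useful products.

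**Lemma 3.4** (Spread or concentrated signal). *If $h(\mathrm{root})\ge\frac18$, then either some leaf has $h=\Omega(1)$, or some internal segment has at least $R+1$ children with $h=\Omega(1/b)$.*

*Proof.* Start at the root. While the current segment $J$ has a child with $h\ge h(J)/(2R+2)$, move to that child. The depth is bounded, so $h(J)=\Omega(1)$ throughout. Suppose we stop at an internal $J$. Its children with $h<h(J)/(2b)$ contribute at most $h(J)/2$ in total. Every other child contributes less than $h(J)/(2R+2)$, so there are at least $R+1$ of these. $\square$

## 4 SPIKED MATRICES IN ADDITIVE SHARES

This section develops the communication bound behind our main lower bound. Here $C$ denotes absolute constants.

### 4.1 SETUP AND ONE-STEP BOUNDS

**Definition 4.1** (Sharing game). *Let $k=r+1$, let $y$ be uniform in $\{\pm1\}^d$, and put $\Theta=\theta yy^\top$. Draw $k$ independent $d\times d$ matrices with i.i.d. $N(0,M^2)$ entries, and subtract their average to obtain $\zeta_1,\dots,\zeta_k$. Player $j$ receives*
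$$X_j=Z_j+W_j,\qquad Z_j=\Theta/k+\zeta_j,$$
*where the $W_j$ are independent standard Gaussian matrices. In each of $r$ rounds, the players write on a blackboard in the order $1,\dots,k$. They may use private randomness. The transcript has $T\ge d$ bits and determines an output $\hat y\in[-1,1]^d$.*

Throughout, $d$ exceeds a large absolute constant and, for a small absolute constant $c_0$,
$$\theta^2d\log d\le c_0M^2. \tag{4}$$
Write $Z_{-j}=(Z_i)_{i\ne j}$. Let $y^{i}$ be $y$ with coordinate $i$ flipped, and let $\mathrm{Ent}(F)=\mathbb E F\log F-\mathbb EF\log\mathbb EF$.

**Lemma 4.2** (The posterior given all shares but one). *Let $\mu$ be the law of $y$ given $Z_{-j}$. With probability at least $1-e^{-d/2}$ over $Z_{-j}$, both of the following hold.*

1. *Every function $F$ satisfies $\mathrm{Ent}_\mu(F^2)\le2\sum_i\mathbb E_\mu(F(y)-F(y^i))^2$.*
2. *Every law $\mu'$ and every matrix $\Gamma$ with $\|\Gamma\|_{\rm op}\le4\sqrt d$ satisfy*
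$$\mathbb E_{\mu'}\|\Gamma y\|_2^2\le4\|\Gamma\|_F^2+128\,d\,\mathrm{KL}(\mu'\|\mu).$$

*Proof.* Deferred to Appendix C. $\square$

We divide the protocol into stages that are slightly shorter than rounds. For $0\le t\le r$ put $j_t=k-t$. Let $\Pi_t$ be the transcript just before player $j_t$ speaks in round $t+1$, so that $\Pi_r$ is the whole transcript. For $t\ge1$, this choice ensures that

> $(\ast)$ every message of player $j_t$ in $\Pi_t$ already appears in $\Pi_{t-1}$.

For any fixed shares $z=(z_1,\dots,z_k)$, let $K_t(z)$ be the law of $\Pi_t$ on the inputs $z_j+W_j$. Let $z\oplus_j\Delta$ be $z$ with $\Delta$ added to share $j$. Put $\mathsf H^2(P,P')=\sum_\pi(\sqrt{P(\pi)}-\sqrt{P'(\pi)})^2$. Flipping $y_i$ changes $\Theta$ by
$$\Delta_i=-2\theta y_i(e_iy^\top+ye_i^\top)+4\theta e_ie_i^\top,\qquad\|\Delta_i\|_F^2\le8\theta^2d .$$
We track two quantities:
$$\mathcal H_t=\sup_{0\le s\le1}\sum_{i=1}^d\mathbb E\,\mathsf H^2\big(K_t(Z),K_t(Z\oplus_{j_t}s\Delta_i)\big),\qquad \Psi_t=\sup_\Gamma\mathbb E\|\Gamma y\|_2^2 .$$
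The second supremum is over $d\times d$ matrices $\Gamma$ that are functions of $(Z_{-j_t},\Pi_t)$ and satisfy $\|\Gamma\|_{\rm op}\le4\sqrt d$ and $\mathbb E\|\Gamma\|_F^2\le2T$. Informally, $\mathcal H_t$ is the sensitivity of the transcript to the labels, and $\Psi_t$ measures how well a subspace of dimension $T/d$ can be aligned with $y$.

**Lemma 4.3** (Sensitivity controls alignment). *For $0\le t\le r$, $\Psi_t\le C(T+d\,\mathcal H_t)$.*

*Proof.* Fix $Z_{-j_t}$ for which Lemma 4.2 holds. Since $\sum_jZ_j=\Theta$, flipping $y_i$ replaces $Z$ by $Z\oplus_{j_t}\Delta_i$. The conditional mutual information between $y$ and $\Pi_t$ equals $\sum_\pi\mathrm{Ent}_\mu(K_t(Z)(\pi))$. By part 1, it is at most
$$2\sum_i\mathbb E_\mu\mathsf H^2\big(K_t(Z),K_t(Z\oplus_{j_t}\Delta_i)\big).$$
Apply part 2 to the law of $y$ given $(Z_{-j_t},\Pi_t)$ and average. On the exceptional event use $\|\Gamma y\|_2^2\le16d^2$. This gives $\Psi_t\le8T+256d\mathcal H_t+16d^2e^{-d/2}$. $\square$

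**Lemma 4.4** (Alignment controls the next sensitivity). *For $1\le t\le r$,*
$$\mathcal H_t\le C\theta^2(\Psi_{t-1}+T)+C\theta^2d\log d\cdot\mathcal H_{t-1}.$$

*Proof.* Deferred to Appendix C. $\square$

### 4.2 MAIN BOUND

**Theorem 4.5** (Progress per round). *Under (4), every protocol for the sharing game satisfies*
$$\mathbb E\langle\hat y,y\rangle^2\le C^{r+1}\,T\,(1+\theta^2d\log d)^r .$$

*Proof.* Put $\Phi_t=T+d\mathcal H_t$. Player $j_0$ has not spoken in $\Pi_0$, so $\Phi_0=T$. Lemmas 4.3 and 4.4 give $\Phi_t\le C(1+\theta^2d\log d)\Phi_{t-1}$. The matrix $\Gamma=e_1\hat y^\top$ is admissible for $\Psi_r$, because $T\ge d$. Hence $\mathbb E\langle\hat y,y\rangle^2\le\Psi_r\le C\Phi_r$. $\square$

## 5 FROM SHARES AND SEGMENTS TO STREAMING CLUSTERING

### 5.1 MAIN LOWER BOUND

**Theorem 5.1** (Lower bound for all algorithms). *There is an absolute constant $C$ with the following property. For all $n\ge2$, $r\ge1$ and $p,q$ with $\lambda\ge1$, there is an oblivious insertion-only stream on which every $r$-pass algorithm with $S\ge n$ bits satisfies*
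$$\mathbb E\langle\hat x,x\rangle^2\le S\,(Cr\lambda\log n)^{4r+4}. \tag{5}$$

*Proof.* We may assume $(Cr\lambda\log n)^8\le n$, since otherwise the right side of (5) exceeds $n^2$. In particular $n$ is large and $\gamma\le\frac1{16}$. For a large absolute constant $C_1$, chosen before $C$, put
$$k=r+1,\quad g=\lceil C_1k^2\lambda^2\log^2n\rceil,\quad d=\lceil n/g\rceil,\quad \eta=\frac1{100\sqrt{\log n}},\quad M=g,\quad\theta=\frac{kg\gamma}{\eta}.$$
Then $g\le n^{1/4}$ and $\theta^2d/M^2\le 2\cdot10^4/(C_1\log n)$, so (4) holds.

*The stream.* Split the vertices into $d$ groups of size at most $g$, and let $c(v)$ be the group of $v$. Draw $(y,\zeta)$ as in Definition 4.1, together with independent uniform signs $s_v$. Set $x_v=s_vy_{c(v)}$, so that $x$ is uniform. For $v<w$ and $j\in[k]$, define
$$P_j(v,w)=\bar p+\frac{\eta s_vs_w}{g}Z_j(c(v),c(w))=\bar p+\gamma x_vx_w+\frac{\eta s_vs_w}g\zeta_j(c(v),c(w)).$$
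With probability at least $1-n^{-10}$, all entries of all $\eta\zeta_j/g$ are at most $\frac1{16}$ in absolute value. If this fails, replace $\zeta$ by $0$ in defining $P_j$. Thus $P_j\in[\frac18,\frac78]$.

The schedule is $\Xi=(s,y,\zeta)$. Given it, each pair is independently inserted at time $j$ with probability $P_j(v,w)/k$, and is never inserted with the remaining probability. Since $\sum_j\zeta_j=0$, the pair is present with probability exactly $\bar p+\gamma x_vx_w$. So this is an oblivious insertion-only stream.

*The simulation.* The players use public randomness for the signs, for the algorithm's random string, and to give each pair a uniform owner in $[k]$.

For each ordered pair of groups, player $j$ privately draws a centered Gaussian vector $N_j'$, indexed by the corresponding vertex pairs, with covariance $\mathrm{Id}-\mathbf 1\mathbf 1^\top/g^2$. This matrix is positive semidefinite because there are at most $g^2$ such pairs. Then
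$$X_j(c(v),c(w))/g+N'_j(v,w)=Z_j(c(v),c(w))/g+N_j(v,w), \tag{6}$$
where the $N_j(v,w)$ are i.i.d. standard Gaussians independent of $\Xi$.

The owner $j$ of a pair multiplies (6) by $\eta s_vs_w$, adds $\bar p$, clips the result to $[0,1]$, and inserts the pair with that probability. Given $\Xi$, the pairs are independent. Off the exceptional event, clipping changes each averaged probability by at most $\mathbb E(\eta|N_j(v,w)|-\frac18)_+\le n^{-10}$. The players' edges, listed in the order $1,\dots,k$, therefore form a stream whose joint law with $x$ is within $n^{-2}$ of the one above in total variation.

The players run the algorithm on this stream by passing on its memory, so $T=rkS$. They output $\hat y_i=g^{-1}\sum_{c(v)=i}s_v\hat x_v$, for which $\langle\hat x,x\rangle=g\langle\hat y,y\rangle$. By (4), $1+\theta^2d\log d\le2g^2$. Applying Theorem 4.5 for each value of the public randomness gives, for an absolute constant $C_2$,
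$$\mathbb E\langle\hat x,x\rangle^2\le rkS\,(C_2g^2)^{r+1}+1 .$$
Since $g=O((r\lambda\log n)^2)$, this proves (5). $\square$

In particular, when $\lambda\ge\log n$ and $S\le n^{2-\Omega(1)}$, constant correlation requires $\Omega(\log n/\log\lambda)$ passes. This is the order of the number of steps taken by the ordinary power method.

### 5.2 MAIN UPPER BOUND

**Lemma 5.2** (Guarantee for Subroutine A). *W.h.p., the output of Subroutine A on an oblivious stream satisfies $\|Y^\top u\|_2\ge\sqrt\omega/\lambda$.*

*Proof.* Deferred to Appendix C. $\square$

**Theorem 5.3** (Exact recovery by Algorithm 1). *Fix $\alpha\in(0,\frac12)$, $\delta>0$ and $r\ge3$, and let $\lambda=\Theta(n^\alpha)$. On every oblivious stream, Algorithm 1 outputs $\pm x$ w.h.p. It makes $r$ passes, runs in polynomial time, and uses*
$$O\big(n^\delta(n^2/\lambda^{4r-8}+n\lambda^6)\big)\ \text{ bits.}$$

*Proof.* The resource bounds are proved in Appendix B. Fix $a$ and let $w=Y^\top x_{P_a}$. Lemma 5.2, applied to the graph on $P_a$, gives $\gamma\|w\|_2=\Omega(\sqrt\omega)$.

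The rows of $V$ in $P_{a+1}$ form the matrix $\gamma x_{P_{a+1}}w^\top$, of norm $\Omega(\sqrt{\omega n})$, plus noise of norm $O(\sqrt n)$ w.h.p. Hence $|\langle\hat w,w\rangle|\ge\|w\|_2/2$.

For $i\in P_{a+2}\cup P_{a+3}$, the edges from $i$ to $P_a$ are independent of the unit vector $Y\hat w$. By Hoeffding's inequality, w.h.p. all such $i$ satisfy
$$(V\hat w)_i=\gamma x_i\langle\hat w,w\rangle+O(\sqrt{\log n}).$$
The first term dominates, so both parts are labeled correctly up to one common sign. Consecutive runs share a part, so step 5 returns $\pm x$. $\square$

### 5.3 A SINGLE PASS AND THE STABLE RANK

For exact recovery in one pass, a simpler argument gives a stronger bound than (5).

**Theorem 5.4** (The stable rank is necessary). *Let $\gamma\le\frac1{16}$. There is an oblivious insertion-only stream on which one-pass exact recovery with probability $\frac23$ needs $\Omega(n/\gamma^2)$ bits.*

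*Proof.* Deferred to Appendix C. $\square$

**Takeaway.** Theorems 5.1 and 5.3 together determine the number of passes up to an additive constant.

**Corollary 5.5** (Pass complexity). *Fix $\alpha>0$ and $1+6\alpha<\sigma<2$, and let $\lambda=n^\alpha$. Let $r^\star$ be the least number of passes with which $n^\sigma$ bits suffice for exact recovery, with probability $\frac23$, on all oblivious streams for large $n$. Then*
$$\frac{2-\sigma}{4\alpha}-1\ \le\ r^\star\ \le\ \frac{2-\sigma}{4\alpha}+3 .$$

*Proof.* Theorem 5.3 applies with $r=\lfloor\frac{2-\sigma}{4\alpha}\rfloor+3$ and small $\delta$. Conversely, (5) forces $2\le\sigma+\alpha(4r^\star+4)$. $\square$

For $\alpha=0.01$ and $\sigma=1.2$, the optimum is between 19 and 23 passes. Block power iteration uses about 40.

## 6 CONCLUSION

The trade-off observed in [AMMM] binds every algorithm, but power iteration does not attain it. On oblivious streams, each additional pass is worth two multiplications, up to a constant number of passes in total.

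Our results concern two communities in the dense regime, and the algorithm is asymptotic. Its analysis needs a schedule independent of the noise and a bounded number of updates per pair. For orders chosen after seeing the graph, and for unrestricted turnstile streams, Theorem 5.1 still applies. There we leave open the factor of two between it and block power iteration.

## A RELATED WORK

Yun et al. (2014) recover SBM communities in small memory when adjacency columns arrive in random order. In random order every long segment approximates the whole matrix, so segments can replace it in the power method (Mitliagkas et al., 2013; Hardt & Price, 2014). This fails for oblivious streams, whose segments can be dominated by structure that later cancels. Interleaving cheap factors between copies of $B$ is the idea of [AMMM], where the factors are sketches. We also use the randomized range finder of Halko et al. (2011) and sample splitting in the style of McSherry (2001).

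The closest lower bounds restrict how the matrix is accessed. Simchowitz et al. (2018) bound the growth of correlation with a planted spike under matrix-vector queries. Kacham & Woodruff (2023) show that $n^{2-\Omega(1)}$ linear measurements per round of a spiked Gaussian matrix require $\Omega(\log n/\log\log n)$ rounds. Our induction follows their plan of bounding the progress in each round. Reductions from streaming algorithms to linear sketches (Li et al., 2014; Ai et al., 2016; Hosseini et al., 2019; Jiang et al., 2026) also exploit additive decompositions of the input. They rely on deletions or modular updates, so they do not apply to insertion-only streams. Rashtchian et al. (2021) and Garg et al. (2026) prove memory bounds for planted cliques and related problems, in which memory scales inversely with the number of passes.

The bound on Fisher information by transcript length appears in Barnes & Özgür (2021). Lemma 4.2 rests on Bauerschmidt & Bodineau (2019) and the Hubbard–Stratonovich transform. Hiding the relevant information in one row, as in Theorem 5.4, follows the cut-sketch lower bound of Andoni et al. (2016).

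## B STREAMING UPDATES

A product $D_Iy$ is accumulated while $I$ is read. The projection $Q$ is applied between updates, using a stored basis of $\mathcal K$. A product $B_cy$ can start at *any* position of the stream. Summing the updates from that position to the same position in the next pass counts each update once. The centering term is known and is added at the end.

**Passes.** In (2), we apply $B_1$ in pass $2$ and $\widetilde D_{I_1}$ during $I_1$ in pass $3$. We apply $B_2$ from the end of $I_1$ in pass $3$ to the end of $I_1$ in pass $4$. Since $I_2$ comes after $I_1$, we can apply $\widetilde D_{I_2}$ later in pass $4$. Continuing in this way, the $j$th double step ends in pass $j+2$, and the remaining $R-j$ factors end by pass $R+2$.

In (3), we give each factor its own pass. There are $2j+(R+1-2j)=R+1$ factors, which fill passes $2,\dots,R+2$.

**Memory.** We have $f_Im\ge\lambda^2/b\ge1$, so $\sum_Im_I\le2(L+1)m$. At most $(R+1)b^R$ products are attached to each segment. The algorithm therefore stores $\lesssim m$ vectors of length $n$. By (1), this gives the bound in Theorem 5.3 when $\varepsilon$ is small.

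**Precision.** Words of $O(\log n)$ bits suffice. We compute spans by discarding singular values below $n^{-C}$, for a large constant $C$, and round at a much finer inverse-polynomial scale. The proofs of Lemmas 3.2 and 5.2 use only combinations of stored columns with polynomially bounded coefficients. The products have bounded length and polynomial norm, and every quantity we bound from below is at least inverse polynomial. The resulting errors are therefore negligible for large $C$.

## C DEFERRED PROOFS

**Lemma 3.1: Signal and noise in each color.**

*Proof.* Expanding the indicator of color $c$ in characters gives
$$(\chi H_c-\mathbf 1\mathbf 1^\top)_{vw}=\sum_{t=1}^{\chi-1}e^{2\pi\mathrm i\,t(\langle v,w\rangle-c)/\chi}.$$
Up to a phase, each summand is a submatrix of a Fourier matrix of order at most $\chi n$. Hence $\|\chi H_c-\mathbf 1\mathbf 1^\top\|_{\rm op}=O(\sqrt n)$.

Since $\mathbb EB_c=\gamma\chi H_c\circ(xx^\top-\mathrm{Id})$, we get $\|E_c\|_{\rm op}=O(\gamma\sqrt n)$. The bound on $W_c=B_c-\mathbb EB_c$ is the standard one for bounded independent entries. The last claim follows from $D_{\rm root}=B_0+\bar p\chi H_0\circ(\mathbf 1\mathbf 1^\top-\mathrm{Id})$. $\square$

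**Lemma 3.2: Deflated segments.**

*Proof.* The matrix $D_I$ has at most $2|I|$ nonzero entries, each equal to $\pm\chi$. This gives the first bound.

Write $D_I=D'+D''$, where $D'$ is a best approximation of rank at most $m_I/4$. Then $\|D''\|_{\rm op}\le2\|D_I\|_F/\sqrt{m_I}$. Let $U$ hold the right singular vectors of $D'$, and put $F=(U^\top G_I)^+U^\top$. By the standard estimates for Gaussian matrices, with probability $1-e^{-\Omega(m_I)}$,
$$\|F\|_{\rm op}=O(m_I^{-1/2}),\qquad\|D''G_I\|_{\rm op}=O\big(\|D''\|_F+\sqrt{m_I}\|D''\|_{\rm op}\big)=O(\|D_I\|_F).$$
Now $D'G_IF=D'$ and $QD_IG_I=0$, so $QD_I=Q(D''-D''G_IF)$. This has norm $O(\|D_I\|_F/\sqrt{m_I})=O(n/\sqrt m)$. Since $m_I\ge n^{\Omega(1)}$, a union bound covers all segments. $\square$

**Lemma 3.3: Single and double steps.**

*Proof.* Scale $y$ so that $\langle u,y\rangle=1$ and $\|y\|_2=\beta$. Then $B_cy=\nu u+E_cy+W_cy$, and $W_c$ is independent of $(y,\widetilde D_I)$. For a fixed vector $z$ we have $\mathbb E\langle z,W_cy\rangle^2=O(\|z\|_2^2\beta^2)$. Summing over rows and applying Markov's inequality, any fixed matrix $F$ satisfies w.h.p.
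$$\|FW_cy\|_2\le n^\varepsilon\|F\|_F\,\beta. \tag{7}$$

*Part 1.* Since $\nu=\lambda\sqrt n$, (7) gives $\langle u,B_cy\rangle=\nu+O(\lambda\beta)=(1+o(1))\nu$. Also $\|B_cy\|_2\le\nu+O(\sqrt n\,\beta)$. Dividing gives the claim.

*Part 2.* By (7) with $F=(\widetilde D_Iu)^\top$,
$$\langle u,\widetilde D_IB_cy\rangle=\nu^2h(I)+O(\kappa\nu\lambda\beta)=\nu^2\big(h(I)+O(\kappa\beta/\sqrt n)\big)\gtrsim\nu^2 .$$
By Lemma 3.2 and (7) with $F=\widetilde D_I$,
$$\|\widetilde D_IB_cy\|_2\lesssim\kappa\nu^2+\frac n{\sqrt m}\lambda\beta+n\sqrt{f_I}\,\beta .$$
Divide by $\nu^2=\lambda^2n$ and use $m\ge\lambda^6$. $\square$

**Lemma 4.2: The posterior given all shares but one.**

*Proof.* Given $y$, the shares have density proportional to $\exp(-\sum_i\|Z_i\|_F^2/2M^2)$ on the affine space $\sum_iZ_i=\Theta$. The normalizing constant depends only on $\|\Theta\|_F$, which is the same for all $y$. Put $U=\sum_{i\ne j}Z_i$ and substitute $Z_j=\Theta-U$. This gives
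$$\mu(y)\propto\exp(\tfrac12y^\top Jy),\qquad J=\theta(U+U^\top)/M^2 .$$
We have $U=(1-\frac1k)\Theta-\zeta_j$, so $\|U\|_{\rm op}\le\theta d+3M\sqrt d$ with probability at least $1-e^{-d/2}$. In that case (4) gives $\|J\|_{\rm op}\le\frac18$.

*Part 1.* Theorem 1 of Bauerschmidt & Bodineau (2019) states the following. Suppose $\mu(y)\propto e^{-y^\top J_0y/2}$ on $\{\pm1\}^d$, where $J_0$ is positive definite with norm $\tau<1$. Then
$$\mathrm{Ent}_\mu(F^2)\le\frac12\Big(1+\frac{2\tau}{1-\tau}\Big)\sum_i\mathbb E_\mu(F(y)-F(y^i))^2 .$$
Adding a multiple of the identity to $J$ does not change $\mu$. We take $J_0=\frac14\mathrm{Id}-J$, for which $\tau\le\frac38$.

*Part 2.* Let $J_1=(J+\frac14\mathrm{Id})^{1/2}$, so $\|J_1\|_{\rm op}^2\le\frac12$. Then $\mu$ is a marginal of the law on $(y,\xi)\in\{\pm1\}^d\times\mathbb R^d$ with density proportional to $\exp(\langle\xi,J_1y\rangle-\|\xi\|_2^2/2)$.

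Given $\xi$, the coordinates of $y$ are independent, with mean vector $\tanh(J_1\xi)$. The law of $\xi$ is symmetric, and its potential $\|\xi\|_2^2/2-\sum_i\log\cosh(J_1\xi)_i$ has Hessian at least $\frac12\mathrm{Id}$. Hoeffding's lemma and Gaussian concentration for strongly log-concave laws give, for all $v$,
$$\mathbb E_\mu e^{\langle v,y\rangle}\le e^{\|v\|_2^2/2}\,\mathbb Ee^{\langle v,\tanh(J_1\xi)\rangle}\le e^{\|v\|_2^2}.$$
Let $c=1/(128d)$, let $w$ be a standard Gaussian vector, and let $\sigma_i$ be the singular values of $\Gamma$. Since $4c\sigma_i^2\le\frac12$,
$$\mathbb E_\mu e^{c\|\Gamma y\|_2^2}=\mathbb E_w\mathbb E_\mu e^{\sqrt{2c}\langle\Gamma^\top w,y\rangle}\le\prod_i(1-4c\sigma_i^2)^{-1/2}\le e^{4c\|\Gamma\|_F^2}.$$
The variational inequality $\mathbb E_{\mu'}F\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^F$ finishes the proof. $\square$

**Lemma 4.4: Alignment controls the next sensitivity.**

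*Proof.* Write $j=j_t$ and $j'=j_{t-1}$.

**Step 1: The score.** Given the inputs, the probability of a transcript $\pi$ factors as $\prod_lf_{l,\pi}(X_l)$, with $0\le f_{l,\pi}\le1$. Thus
$$K_t(z)(\pi)=\prod_lF_{l,\pi}(z_l),\qquad F_{l,\pi}(z_l)=\mathbb Ef_{l,\pi}(z_l+W_l).$$
Each factor is either identically zero, in which case we discard $\pi$, or smooth and positive. Define $\rho_\pi(z_j)=\nabla\log F_{j,\pi}(z_j)$. By $(\ast)$, this depends only on the part of $\pi$ in $\Pi_{t-1}$. Differentiating the Gaussian density shows that, for any fixed shares $z$,
$$\rho_{\Pi_{t-1}}(z_j)=\mathbb E[W_j\mid\Pi_{t-1}]. \tag{8}$$

Let $\rho=\rho_{\Pi_{t-1}}(Z_j)$. A law with mean $v$ has divergence at least $\|v\|_2^2/2$ from the standard Gaussian. Hence
$$\mathbb E\|\rho\|_F^2\le2I(W_j;\Pi_{t-1}\mid Z)\le2T.$$
By (8) and Jensen's inequality,
$$\mathbb E\big[\|\rho\|_{\rm op}^2\mathbf 1\{\|\rho\|_{\rm op}>4\sqrt d\}\big]\le16\,\mathbb E(\|W_j\|_{\rm op}-3\sqrt d)_+^2\le1/d .$$
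Since $j\ne j'$, the matrix $\rho$ is a function of $(Z_{-j'},\Pi_{t-1})$. So $\rho\mathbf 1\{\|\rho\|_{\rm op}\le4\sqrt d\}$ and its transpose are admissible for $\Psi_{t-1}$. The formula for $\Delta_i$ now gives
$$\sum_i\mathbb E\langle\rho,\Delta_i\rangle^2\le12\theta^2\,\mathbb E\big(\|\rho y\|_2^2+\|\rho^\top y\|_2^2+4\|\rho\|_F^2\big)\le C\theta^2(\Psi_{t-1}+T). \tag{9}$$

**Step 2: Integrating along a flip.** Fix $y$ and $i$. Put $\Lambda=80\theta^2d\log d$ and
$$\varphi(z)=\mathbb E_{\pi\sim K_{t-1}(z)}\min\{\Lambda,\langle\rho_\pi(z_j),\Delta_i\rangle^2\}.$$
By (8) and Jensen's inequality, for every $z$ the truncation removes at most $\mathbb E(\langle W_j,\Delta_i\rangle^2-\Lambda)_+\le\Lambda/d^2$.

Along the path $Z\oplus_j\tau\Delta_i$, the derivative of $\sqrt{K_t(\cdot)(\pi)}$ is $\frac12\langle\rho_\pi,\Delta_i\rangle\sqrt{K_t(\cdot)(\pi)}$. By Cauchy–Schwarz, for $0\le s\le1$,
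$$\mathsf H^2\big(K_t(Z),K_t(Z\oplus_js\Delta_i)\big)\le\frac14\int_0^1\Big(\varphi(Z\oplus_j\tau\Delta_i)+\frac\Lambda{d^2}\Big)d\tau . \tag{10}$$

**Step 3: Moving the perturbation to the previous stage.** Let $Z'=Z\oplus_j\tau\Delta_i$ and $Z''=Z\oplus_{j'}\tau\Delta_i$. Given $y$, these are Gaussian on the same affine space, with variance $M^2$ in each of its directions. Their means are at distance at most $4\theta\sqrt d$.

Under the law of $Z'$, the log-likelihood ratio is therefore $N(v/2,v)$, where $v\le16c_0/\log d$ by (4). For small $c_0$, it exceeds $\log2$ with probability at most $d^{-2}$. Since $0\le\varphi\le\Lambda$,
$$\mathbb E\varphi(Z')\le2\,\mathbb E\varphi(Z'')+\Lambda/d^2 .$$
The tuples $Z''$ and $Z$ have the same $j$th share. So $\varphi(Z'')$ and $\varphi(Z)$ average the same function of $\pi$ under two different laws. The pointwise inequality $P'\le2P+2(\sqrt P-\sqrt{P'})^2$ gives
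$$\varphi(Z'')\le2\varphi(Z)+2\Lambda\,\mathsf H^2\big(K_{t-1}(Z),K_{t-1}(Z'')\big).$$

Substitute both bounds into (10), average over $y$, and sum over $i$. We obtain
$$\mathcal H_t\le\sum_i\mathbb E\langle\rho,\Delta_i\rangle^2+\Lambda\mathcal H_{t-1}+\Lambda/d .$$
The lemma follows from (9) and $\Lambda/d\le80\theta^2T$. $\square$

**Lemma 5.2: Guarantee for Subroutine A.**

*Proof.* If $\|Qu\|_2^2<\frac12$, then $\mathcal K$ alone suffices. Otherwise Lemma 3.1 and $Q\mathbf 1=0$ give
$$h(\mathrm{root})\ge\|Qu\|_2^4-O(1/\lambda)\ge\tfrac18.$$
Lemma 3.4 then provides a family $\mathcal I$ of segments with $h\gtrsim1$. It consists either of $R+1$ children of one internal segment $J$, or of a single leaf $J$. Put
$$\kappa=\max\Big\{1,\ \max_{I\in\mathcal I}\|\widetilde D_Iu\|_2/\nu\Big\},\qquad X=\frac1{\gamma\sqrt m}.$$
By (1),
$$X\le\lambda^{2R+1}/\omega^2,\qquad X\le\sqrt n/\lambda^4. \tag{11}$$
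It is enough to find a vector with $\beta\lesssim\lambda/\omega$ in the output span, since $\varepsilon$ is small. A large $\kappa$ limits what a double step can achieve, but we now show that it also provides a better start.

**The start vector.** Let $I\in\mathcal I$ maximize $\|\widetilde D_Iu\|_2$. Since $h(I)\gtrsim1$, we have $\|\widetilde D_Iu\|_2\gtrsim\kappa\nu$. The unit vector $v=\widetilde D_Iu/\|\widetilde D_Iu\|_2$ satisfies $Qv=v$ and is independent of $G'_I$. With $w=G_I'^\top v$, the span of $Y_J$ contains
$$y_0=\frac{QD_IG'_Iw}{\|w\|_2^2}=\widetilde D_Iv+\frac{QD_I\xi}{\|w\|_2},$$
where $\xi\sim N(0,\mathrm{Id}-vv^\top)$ is independent of $w$.

W.h.p. $\|w\|_2^2\ge m_I/2$, so Lemma 3.2 and Markov's inequality give $\|y_0\|_2\lesssim n/\sqrt m$. Given $w$, the variable $\langle u,y_0\rangle$ is Gaussian with mean $\|\widetilde D_Iu\|_2$. Whatever its variance, its absolute value is at least $n^{-\varepsilon}$ times this mean with probability $1-O(n^{-\varepsilon})$. Thus $\beta(y_0)\lesssim X/\kappa$.

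**Spread signal.** Let $j\ge0$ be least with
$$(X/\kappa)\,\lambda^{-R-j}\le\lambda/\omega.$$
By (11), $j\le R$. If $j\ge1$, minimality and (11) give
$$\kappa<\omega X/\lambda^{R+j}\le\lambda^{R+1-j}/\omega .$$
Multiplying these two upper bounds on $\kappa$ gives $\kappa^2\le X$.

Apply to $y_0$ the product (2) that uses $j$ members of $\mathcal I$. By Lemma 3.3 and induction, after $i\le j$ double steps we have $\beta\lesssim\kappa+(X/\kappa)\lambda^{-2i}$, where the term $\kappa$ is absent for $i=0$. The hypothesis of the lemma holds at every step, because $\kappa\beta\lesssim X\le\sqrt n/\lambda^4$. The remaining $R-j$ single steps give
$$\beta\lesssim1+\mathbf 1\{j\ge1\}\,\kappa\lambda^{j-R}+(X/\kappa)\lambda^{-R-j}\lesssim\lambda/\omega .$$

**Concentrated signal.** Now $f_J\le\lambda^{-4}$, so a double step gains $\lambda^4$. Let $j\ge0$ be least with
$$(X/\kappa)\,\lambda^{-R-1-2j}\le\lambda/\omega.$$
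By (11), this holds once $2j\ge R-1$, so $2j\le R$. If $j\ge1$, then
$$\kappa<\omega X/\lambda^{R+2j}\le\lambda^{R+1-2j}/\omega,$$
and again $\kappa^2\le X$. The product (3) makes $j$ double steps and $R+1-2j$ single steps. As before, it gives
$$\beta\lesssim1+\mathbf 1\{j\ge1\}\,\kappa\lambda^{2j-R-1}+(X/\kappa)\lambda^{-R-1-2j}\lesssim\lambda/\omega .$$

In both cases Lemma 3.3 is applied a bounded number of times, each time with a fresh color. The conclusion therefore holds w.h.p. $\square$

**Theorem 5.4: The stable rank is necessary.**

*Proof.* Let $\Xi$ be a uniform vertex $i^*$. Each pair draws a uniform time in $\{1,2\}$ and is inserted at that time with the following probability.

| | time 1 | time 2 |
|---|---|---|
| pair $\{v,w\}$ containing $i^*$ | $\bar p+2\gamma x_vx_w$ | $\bar p$ |
| any other pair $\{v,w\}$ | $\bar p$ | $\bar p+2\gamma x_vx_w$ |

This is an oblivious insertion-only stream. Condition on the times and on the algorithm's random string. Let $A'$ be the graph inserted at time $1$, and let $\Pi$ be the memory state after it.

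The signs $z_v=x_{i^*}x_v$, for $v\ne i^*$, are independent and uniform. So the entries of $A'$ on pairs of time $1$ are i.i.d. Bernoulli$(\bar p)$ and independent of $i^*$. Each entry lies in two rows, and Shearer's inequality gives
$$I(A'_{i^*};\Pi\mid i^*)=\frac1n\sum_iI(A_i';\Pi)\le\frac{2S}n.$$

We use two standard facts about strong data processing (Polyanskiy & Wu, 2025). First, the contraction coefficient of a product of independent source–channel pairs is the largest of their coefficients. Second, for a channel with binary input, the coefficient is at most the squared Hellinger distance between the two output laws.

For a pair $\{i^*,v\}$ of time $1$, the probability that $z_v=1$ given $A'_{i^*v}$ is either $\frac12+\gamma/\bar p$ or $\frac12-\gamma/(1-\bar p)$. So the coefficient is $O(\gamma^2)$. Given $i^*$, we have the Markov chain $x\to z\to A'_{i^*}\to\Pi$. Therefore
$$I(x_{i^*};\Pi\mid x_{-i^*},i^*)\le I(z;\Pi\mid i^*)=O(\gamma^2S/n).$$

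The edges of time $2$ can be sampled from $(i^*,x_{-i^*})$ alone. Finishing the algorithm and aligning its output with $x_{-i^*}$ predicts $x_{i^*}$ with probability at least $\frac23$. By Fano's inequality, the left side above, averaged over the conditioning, is $\Omega(1)$. Hence $S=\Omega(n/\gamma^2)$. $\square$
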